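# Small Worst-Case Errors in the Random Complex Step Have a Real Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random complex-step estimator of Jongeneel, Yue and Kuhn never subtracts two function values. We ask how fast a method built on it can be if the imaginary part of each test point suffers a worst-case relative error $\eta$. Consider strongly convex quadratics of dimension $n$ and condition number $\kappa$, and put $\alpha=\eta\sqrt n$. We prove that the optimal number of evaluations for a fixed accuracy is
$$n\sqrt\kappa\,\exp\big(\Theta(\alpha^2+\alpha\sqrt{\log\kappa})\big),$$
provided that $\kappa$ is large, $n\ge\kappa^{2/3}$, $\eta\le2^{-11}$ and $\alpha\ge(\log\kappa)^{-1/4}$. The lower bound holds for every randomized method that sees the objective only through this estimator, however small its smoothing parameters. If the errors are bounded only in mean square, at a relative level $\alpha\in(0,1)$, then the optimal exponent of $\kappa$ on high-dimensional quadratics is exactly $\pi/(2\pi-2\arcsin\alpha)$.

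## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and real-analytic, and consider the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x).\tag{1.1}$$
Jongeneel, Yue and Kuhn [JYK21] approach (1.1) through the estimator
$$g_\delta(x)=\frac n\delta\,\Im\big(f(x+i\delta u)\big)\,u,\qquad u\sim\mathbb S^{n-1}.\tag{1.2}$$
It contains no difference of function values, so the smoothing parameter $\delta$ can be taken extremely small. Their analysis is in exact arithmetic. It gives $O(n\kappa\log(1/\epsilon))$ evaluations for strongly convex objectives of condition number $\kappa$, and an error $O(n/K)$ after $K$ evaluations for convex ones.

Acceleration suggests that $\kappa$ can be improved to $\sqrt\kappa$. As the purpose of (1.2) is numerical robustness, it is natural to ask how much of this improvement survives errors in the evaluations. We answer the question for quadratics. They are entire, and (1.2) has no smoothing bias on them, so our lower bounds also apply to every larger class of analytic objectives.

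**Notation** We write $\|\cdot\|$ for Euclidean and operator norms, and $u\sim\mathbb S^{n-1}$ for a uniform unit vector. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may vary. For $0<\beta<1$ we put
$$\theta(\beta):=\frac{\pi}{2(\pi-\arcsin\beta)}\in\Big[\frac12+\frac{\beta}{2\pi},\,1\Big).\tag{1.3}$$

**1.1 Related work** With exact real values, $O(n\sqrt\kappa\log(1/\epsilon))$ evaluations suffice [NS17]. Dorn et al. [Dor+26] show that randomized methods need $\Omega(n\min\{n,\sqrt\kappa\})$ values, already on quadratics. See [Wu+26] for deterministic methods. Three real values determine a complex value of a quadratic, so the bound of [Dor+26] extends to (1.2). It is the closest lower bound that we know, and ours exceed it by unbounded factors. Jongeneel [Jon21] studies (1.2) under zero-mean noise. Singer and Vondrák [SV15] use concentration of measure to hide a minimizer behind adversarial errors in real values, and Proposition 4.3 is in their spirit.

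Relative errors in full gradients are studied in [LRP16; Gan22; Kor+23]. The accelerated guarantees that we know in that setting ask for an error level that decays like a power of $\kappa$.

Several of our tools are classical:

- Lower bounds for linear equations by polynomial approximation go back to Nemirovsky [Nem92]. Recent randomized versions are in [DEM26; Sha26].
- Random embeddings of chains appear in [WS16].
- Conformal maps are a standard way to design iterations for nonsymmetric systems [ENV85; DTT98]. Yarotsky [Yar25] uses contours with a corner for stochastic gradient descent.
- Our upper bounds use the small-gain argument [Zam66], iterative refinement in several precisions [CH18], and the inradius of random polytopes [Glu88].

**1.2 Numerical considerations** Let $\mathcal Q(n,\kappa)$ consist of the functions
$$f(x)=\tfrac12\langle x-x^\star,A(x-x^\star)\rangle,\qquad \kappa^{-1}I\preceq A\preceq I,\qquad\|x^\star\|\le1 .$$
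For these functions and every $\delta>0$,
$$\Im f(x+i\delta u)/\delta=\langle\nabla f(x),u\rangle.\tag{1.4}$$
One cancellation remains in (1.4). The inner product typically has size $\|\nabla f(x)\|/\sqrt n$, whereas its normwise error bound is $\eta\|\nabla f(x)\|$ for a precision $\eta$ [Hig02, Chapter 3]. The ratio of the two is $\alpha:=\eta\sqrt n$.

A *method with budget $K$* chooses $x_k\in\mathbb R^n$ and $\delta_k>0$ for $k=1,\dots,K$. After each choice the oracle draws a fresh $u_k\sim\mathbb S^{n-1}$. It returns $u_k$ and a computed value $y_k$ of $\Im f(x_k+i\delta_ku_k)/\delta_k$. Finally, the method outputs $x_{K+1}$. Its choices are arbitrary Borel functions of the earlier answers and of an independent random seed. The errors follow an *error rule*, which may depend on $f$, the past, $x_k$ and $u_k$. We consider two kinds of admissible rules.

**Assumption 1.1** (Backward stable oracle)**.** *We have $y_k=\Im f(x_k+i\delta_k\tilde u_k)/\delta_k$ for some $\tilde u_k$ with $\|\tilde u_k-u_k\|\le\eta$. By (1.4), this is equivalent to*
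$$|y_k-\langle\nabla f(x_k),u_k\rangle|\le\eta\|\nabla f(x_k)\|.$$

**Assumption 1.2** (Mean-square accurate oracle)**.** *Conditionally on everything that precedes the draw of $u_k$,*
$$\mathbb E\big[(y_k-\langle\nabla f(x_k),u_k\rangle)^2\big]\le\alpha^2\,\mathbb E\big[\langle\nabla f(x_k),u_k\rangle^2\big]=\frac{\alpha^2}{n}\|\nabla f(x_k)\|^2.$$

The first assumption implies the second with $\alpha=\eta\sqrt n$. In both, the errors vanish with the gradient. Both are worst-case models, and we do not claim that a given rounding mode realizes the worst case.

Let $K_1(n,\kappa,\eta,\epsilon)$ be the least budget with which some method achieves $\|x_{K+1}-x^\star\|\le\epsilon$ with probability at least $2/3$, for every $f\in\mathcal Q(n,\kappa)$ and every error rule satisfying Assumption 1.1. Define $K_2(n,\kappa,\alpha,\epsilon)$ in the same way for Assumption 1.2.

**Contribution** For large $\kappa$, $n\ge\kappa^{2/3}$, $\eta\le2^{-11}$ and $\alpha\ge(\log\kappa)^{-1/4}$, Theorem 6.1 shows that
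$$\log\frac{K_1(n,\kappa,\eta,1/4)}{n\sqrt\kappa}=\Theta\big(\alpha^2+\alpha\sqrt{\log\kappa}\big).$$
Within this range, three conclusions follow as $\kappa\to\infty$.

- For every fixed $\alpha>0$, the overhead over $n\sqrt\kappa$ exceeds every power of $\log\kappa$.
- The complexity $n\kappa^{1/2+o(1)}$ is attainable if and only if $n\eta^2=o(\log\kappa)$.
- Once $n\eta^2\ge C\log\kappa$, no method retains even the $O(n\kappa)$ bound of [JYK21].

Under Assumption 1.2, with $\alpha\in(0,1)$ fixed and $n$ large enough, Theorem 6.2 shows that $K_2=n\kappa^{\theta(\alpha)+o(1)}\log(1/\epsilon)$. On quadratics, the exponent $1$ of [JYK21] can therefore be lowered to $\theta(\alpha)$, and no further.

**Structure** Section 2 collects tools, and Section 3 describes what the oracle can hide and what it must reveal. Section 4 constructs the hard instances and Section 5 the matching methods. Section 6 derives the main theorems, and Section 7 lists what remains open.

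## 2 Preliminaries

**2.1 Notions from complex analysis** A relative error $\beta$ can turn a curvature $\lambda>0$ into any complex number in the disc $|z-\lambda|\le\beta\lambda$. These discs cover a lens. For $\kappa>1$ and $0<\beta<1$, let
$$S:=\Big\{z\in\mathbb C:\Big|\arg\frac{z-\kappa^{-1}}{1-z}\Big|\le\arcsin\beta\Big\}\cup\{\kappa^{-1},1\},\qquad\varrho:=\frac{\kappa^{\theta(\beta)}-1}{\kappa^{\theta(\beta)}+1}.\tag{2.1}$$

**Lemma 2.1** (The lens)**.**

*(i) Every $z\in S$ satisfies $|z-1|\le1$, and $|z-\lambda|\le\beta\lambda$ for some $\lambda\in[\kappa^{-1},1]$.*

*(ii) Every polynomial $p$ of degree at most $T$ with $p(0)=1$ satisfies $\max_S|p|\ge\varrho^T$.*

*Proof.* (i) For real $z$ take $\lambda=z$. Otherwise, the base angles of the triangle with vertices $\kappa^{-1}$, $1$ and $z$ sum to at most $\arcsin\beta<\pi/2$. The angle at $z$ is thus obtuse, which gives $|z-1|\le1$. For the same reason, the perpendicular at $z$ to the side $[\kappa^{-1},z]$ meets the base at some $\lambda$. There, $|z-\lambda|\le\beta(\lambda-\kappa^{-1})$.

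(ii) The function $W(z)=((z-\kappa^{-1})/(z-1))^{\theta(\beta)}$ maps the complement of $S$ in the Riemann sphere conformally onto the right half-plane, with $W(\infty)=1$. Hence $\psi=(1-W)/(1+W)$ satisfies $|\psi|<1$, $\psi(\infty)=0$ and $\psi(0)=\varrho$. The product $p\psi^T$ is holomorphic at infinity, and the maximum principle gives the claim. □

We repeatedly use that $(1+q)/(1-q)\le e^{3q}$ for $0\le q\le1/2$. In particular,
$$\varrho^T\ge\exp\big(-3T\kappa^{-\theta(\beta)}\big)\quad\text{if }\kappa^{\theta(\beta)}\ge2.\tag{2.2}$$

**2.2 Inequalities on the sphere** Let $u\sim\mathbb S^{d-1}$, let $v$ be a unit vector, and let $P$ be an orthogonal projector of rank at most $N$. For $t>0$,
$$\mathbb P(\langle u,v\rangle\ge t)\le e^{-dt^2/2},\tag{2.3}$$
$$\mathbb P\big(\|Pu\|\ge\sqrt{N/d}+t\big)\le e^{-(d-1)t^2/2}.\tag{2.4}$$
See [Bal97, Lemma 2.2] for (2.3). Inequality (2.4) is the concentration of a $1$-Lipschitz function about its mean [Led01].

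Conversely, for $\sqrt{2/d}\le t\le1$ the probability in (2.3) is at least $(1-t^2)^{(d-1)/2}/(6t\sqrt d)$ [Bri+01, Lemma 2.1]. Therefore
$$\mathbb P\big(\langle u,v\rangle\ge t/\sqrt d\big)\ge\frac{e^{-t^2}}{6t}\qquad\text{for }2\le t\le\sqrt{d/2}.\tag{2.5}$$

We also use the $\epsilon$-net theorem for half-spaces [BEHW89]. For $0<q\le1/2$, a sample of $\lceil C(d/q)\log(1/q)\rceil$ independent uniform points meets every cap of measure at least $q$, with probability at least $1/2$.

## 3 An inexact imaginary oracle

Throughout this section $\alpha=\eta\sqrt n$. The first lemma lets the oracle pretend that the gradient is $G_k$ when it is really $g_k$. Some directions force a correction, but the corrections have few likely patterns.

**Lemma 3.1** (What can be hidden)**.** *Let $0<\gamma\le\alpha/15$. Before $u_k$ is drawn, let step $k$ be declared active or inactive. For an active step, let $g_k,G_k\in\mathbb R^n$ and $h_k>0$ be fixed at that time, with*
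$$\|G_k-g_k\|\le\gamma\|g_k\|,\qquad\eta\|g_k\|/5\le h_k\le\eta\|g_k\|.\tag{3.1}$$
*Let $\iota_k$ be $\langle g_k-G_k,u_k\rangle/h_k$ rounded toward zero at active steps, and $\iota_k=0$ otherwise. Then, at active steps,*
$$y_k:=\langle G_k,u_k\rangle+h_k\iota_k\tag{3.2}$$
*satisfies $|y_k-\langle g_k,u_k\rangle|\le\eta\|g_k\|$. Moreover, there is a deterministic set $\mathcal I\subset\mathbb Z^K$ with*
$$\mathbb P\big((\iota_1,\dots,\iota_K)\in\mathcal I\big)\ge\frac34,\qquad\log|\mathcal I|\le12K\exp\Big(-\frac{\alpha^2}{100\gamma^2}\Big).$$

*Proof.* The error in (3.2) is at most $h_k$, which proves the first claim.

Put $a=\alpha^2/(50\gamma^2)\ge4.5$. By (2.3) and (3.1), $\mathbb P(|\iota_k|\ge l)\le2e^{-al^2}$ for all integers $l\ge1$. Hence $\mathbb E|\iota_k|\le4e^{-a}$. Let $q=16e^{-a}<1/2$ and $\mathcal I=\{\iota\in\mathbb Z^K:\|\iota\|_1\le qK\}$. Markov's inequality gives the probability bound. Finally,
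$$|\mathcal I|\,q^{qK}\le\sum_{\iota\in\mathbb Z^K}q^{\|\iota\|_1}=\Big(\frac{1+q}{1-q}\Big)^K\le e^{3qK},$$
so that $\log|\mathcal I|\le qK(3+\log(1/q))\le3\sqrt q\,K$. □

The same rare directions let a patient method recover the gradient. We call $w$ a *$\beta$-product* of $A$ with $v$ if $\|w-Av\|\le\beta\|Av\|$.

**Lemma 3.2** (What can be recovered)**.** *Let $f\in\mathcal Q(n,\kappa)$ and let Assumption 1.1 hold. Let $2\le t\le\sqrt{n/2}$ and $\beta:=6\alpha/t\le1$. Each of the following can be obtained with certainty, from an expected number of at most $Cne^{2t^2}$ evaluations:*

*(i) for a given $x$, a vector $\hat g$ with $\|\hat g-\nabla f(x)\|\le(\beta/3)\|\nabla f(x)\|$;*

*(ii) for a given $v$, a $\beta$-product of $A$ with $v$.*

*Proof.* (i) Make a batch of $\lceil Cne^{2t^2}\rceil$ calls at $x$. By (2.5) and the $\epsilon$-net theorem, with probability at least $1/2$ its directions satisfy
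$$\max_k\langle u_k,h\rangle\ge t\|h\|/\sqrt n\qquad\forall h\in\mathbb R^n.\tag{3.3}$$
Draw new batches until (3.3) holds. Let $\hat g$ minimize $\max_k|\langle\hat g,u_k\rangle-y_k|$ over that batch. The true gradient $g$ achieves a value of at most $\eta\|g\|$, so $\max_k|\langle\hat g-g,u_k\rangle|\le2\eta\|g\|$. By (3.3), $\|\hat g-g\|\le2\alpha\|g\|/t$.

(ii) For $v\neq0$, apply (i) at $x=\Lambda v$ with $\Lambda=3\kappa/(\beta\|v\|)$. We have
$$\|\nabla f(\Lambda v)/\Lambda-Av\|\le1/\Lambda\le(\beta/3)\|Av\|.$$
Thus $\hat g/\Lambda$ has relative error at most $(\beta/3)(2+\beta/3)\le\beta$. □

## 4 Hard quadratics

The errors will make a symmetric system look like a nonsymmetric one whose spectrum lies in the lens. Let $E_j\subseteq\mathbb R^m$ be the span of the first $j$ coordinate vectors.

**Lemma 4.1** (A disguised matrix)**.** *Let $T\ge1$, $m=2T+2$, and let $\varrho$ be as in (2.1). There are a unit vector $a\in\mathbb R^m$, a symmetric $A_0$ with $\kappa^{-1}I\preceq A_0\preceq I$, and $M_0\in\mathbb R^{m\times m}$ such that*

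*(i) $\|M_0-I\|\le1$ and $\|(M_0-A_0)h\|\le\beta\|A_0h\|$ for all $h$;*

*(ii) $M_0a\in E_1$, and $M_0E_j\subseteq E_{j+1}$ for $j\le T$;*

*(iii) $\operatorname{dist}(a,E_T)\ge\varrho^T$.*

*Proof.* The real polynomials of degree at most $T$ with $p(0)=1$ form a $T$-dimensional affine space. Let $p^\star$ minimize the convex function $p\mapsto\max_{z\in S}|p(z)|^2$ on it. Then zero lies in the convex hull of the gradients of $p\mapsto|p(z)|^2$ at $p^\star$, where $z$ ranges over the maximizers.

By Carathéodory's theorem, $T+1$ maximizers $z_0,\dots,z_T$ with convex weights $\nu_0,\dots,\nu_T$ suffice. Thus $p^\star$ also minimizes $\sum_l\nu_l|p(z_l)|^2$. By Lemma 2.1(ii), this minimum is at least $\varrho^{2T}$.

Choose $\lambda_l$ for $z_l$ as in Lemma 2.1(i). Identify $\mathbb R^m$ with $\mathbb C^{T+1}$ and set
$$M_0=\operatorname{diag}(z_l),\qquad A_0=\operatorname{diag}(\lambda_l),\qquad a=(\sqrt{\nu_l})_l.$$
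Then (i) holds and $M_0$ is invertible. Let $\mathcal K_j$ be the real span of $M_0a,\dots,M_0^ja$. Since $\|p(M_0)a\|^2=\sum_l\nu_l|p(z_l)|^2$, we have $\operatorname{dist}(a,\mathcal K_T)\ge\varrho^T>0$.

If $\mathcal K_{j+1}=\mathcal K_j$ for some $j\le T$, then $\mathcal K_j$ is invariant under $M_0^{-1}$ and contains $a$, which is impossible. Hence $\dim\mathcal K_j=j$ for $j\le T+1$. An orthogonal change of coordinates makes $\mathcal K_j=E_j$, which proves (ii) and (iii). □

We next embed this block at random, so that each new coordinate costs a number of evaluations proportional to $n$.

**Proposition 4.2** (Lower bound from the lens)**.** *Let $\kappa>1$, $\beta,\omega\in(0,1)$ and $T\ge1$, and suppose that $D:=\omega^2n/288\ge100T$. Consider either*

*(a) Assumption 1.1, with $\omega=\beta\le\min\{1/4,\ \alpha/(20\sqrt{\log(48T)})\}$, or*

*(b) Assumption 1.2, with $\beta+\omega\le\alpha$.*

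*For every method with budget $K=T\lfloor D\rfloor$, there are $f\in\mathcal Q(n,\kappa)$ and an admissible error rule such that $\|x_{K+1}-x^\star\|\ge\varrho^T/\sqrt2$ with probability at least $1/2$.*

*Proof.* Let $N=\lfloor D\rfloor$, so that $m\le N$. Let $V=(v_1,\dots,v_m)$ be a uniformly random orthonormal frame in $\mathbb R^n$. Put
$$A=VA_0V^{\mathsf T}+I-VV^{\mathsf T},\qquad M=VM_0V^{\mathsf T}+I-VV^{\mathsf T},\qquad x^\star=Va .$$
This defines a random $f\in\mathcal Q(n,\kappa)$. It suffices to prove the probability bound on average over $V$.

*Step 1: a false gradient.* Step $k$ belongs to stage $j=\lfloor(k-1)/N\rfloor$. In particular, the output belongs to stage $T$. Let $P_j$ project onto $\operatorname{span}(v_1,\dots,v_j)$, and define
$$w_k=x_k-P_jx_k,\qquad c_k=M_0(V^{\mathsf T}P_jx_k-a),\qquad G_k=Vc_k+w_k,\qquad h_k=\frac\eta2\sqrt{\|c_k\|^2+\|w_k\|^2}.$$
The number $h_k$ is needed only in case (a). The quantities $w_k$, $c_k$ and $h_k$ are functions of $x_k,v_1,\dots,v_j$. By Lemma 4.1(ii), $c_k\in E_{j+1}$.

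Call $x_k$ *regular* if $\|V^{\mathsf T}w_k\|\le\omega\|w_k\|/2$. Let $x_k$ be regular and $g_k=\nabla f(x_k)$. Then
$$\|g_k\|\ge\|(I-VV^{\mathsf T})w_k\|\ge\|w_k\|/2\ge\|V^{\mathsf T}w_k\|/\omega .\tag{4.1}$$
Since $G_k-g_k=(M-A)(x_k-x^\star)-(M-I)w_k$, Lemma 4.1(i) and (4.1) give
$$\|G_k-g_k\|\le\beta\|g_k\|+\|V^{\mathsf T}w_k\|\le(\beta+\omega)\|g_k\|.\tag{4.2}$$
By (4.1) and Lemma 4.1(iii), a regular point is also far from the minimizer:
$$\|x_k-x^\star\|^2\ge\|V^{\mathsf T}P_jx_k-a+V^{\mathsf T}w_k\|^2+\|V^{\mathsf T}w_k\|^2\ge\tfrac12\|V^{\mathsf T}P_jx_k-a\|^2\ge\tfrac12\varrho^{2T}.\tag{4.3}$$

*Step 2: the error rule.* Step $k$ is active if $x_1,\dots,x_k$ are all regular. Inactive steps receive exact answers.

In case (b), active steps receive $y_k=\langle G_k,u_k\rangle$. This is admissible by (4.2). We set $\iota=0$ and $\mathcal I=\{0\}$.

In case (a), active steps receive (3.2). To verify (3.1) with $\gamma=2\beta$, put $\sigma^2=\|c_k\|^2+\|w_k\|^2$. Then
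$$\big|\|G_k\|^2-\sigma^2\big|=2|\langle c_k,V^{\mathsf T}w_k\rangle|\le\sigma^2/8 .$$
By (4.2), $\|G_k\|/\|g_k\|\in[1/2,3/2]$, where $g_k\neq0$ by (4.3). Hence $\sigma/\|g_k\|\in[2/5,2]$, as required. Also $\gamma\le\alpha/(10\sqrt{\log48})\le\alpha/15$. Lemma 3.1 thus applies, and it gives $\log|\mathcal I|\le12K/(48T)\le D/4$.

*Step 3: fixed corrections.* Fix $\iota'\in\mathcal I$. Consider the auxiliary run in which every answer is $\langle G_k,u_k\rangle+h_k\iota'_k$. We show that each $x_k$ in this run is irregular with probability at most $3e^{-D/2}$.

Let $k$ be in stage $j$. Condition on the seed, on $u_1,\dots,u_K$, and on $v_1,\dots,v_j$. Let $\mathcal H=\operatorname{span}(v_1,\dots,v_j)^\perp$. Let $U$ be spanned by the projections onto $\mathcal H$ of the directions of stage $j$, with $U=\{0\}$ if $j=T$. Write $P_U$ for the projector onto $U$, whose rank is at most $N$.

The answers of earlier stages are now fixed. Those of stage $j$ depend only on $P_Uv_{j+1}$, and hence so does $w_k$. If $w_k=0$, the point is regular. Otherwise, put $w=w_k/\|w_k\|$ and let $P'$ project onto $\operatorname{span}(v_{j+2},\dots,v_m)$. Then
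$$\|V^{\mathsf T}w\|\le\|P_Uv_{j+1}\|+|\langle v_{j+1}-P_Uv_{j+1},w\rangle|+\|P'w\|.$$
Inequality (2.4) applies to each of the three terms:

- The vector $v_{j+1}$ is uniform on the sphere of $\mathcal H$.
- Given $P_Uv_{j+1}$, the vector $w$ is fixed. The remainder $v_{j+1}-P_Uv_{j+1}$ has norm at most one and a uniform direction in $\mathcal H\cap U^\perp$.
- Given $v_{j+1}$, the range of $P'$ is a uniformly random subspace of $\mathcal H\cap v_{j+1}^\perp$, of dimension at most $N$.

In each case the ambient dimension is $d\ge n-2N\ge n/2+1$, so that $\sqrt{N/d}\le\omega/12$. Taking $t=\omega/12$, each term exceeds $\omega/6$ with probability at most $e^{-n\omega^2/576}=e^{-D/2}$.

*Step 4: conclusion.* Up to and including its first irregular point, the true run agrees with the auxiliary run for $\iota'=\iota$. By a union bound, one of $x_1,\dots,x_{K+1}$ is irregular with probability at most
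$$\tfrac14+3(K+1)|\mathcal I|e^{-D/2}\le\tfrac14+3(D^2/100+1)e^{-D/4}\le\tfrac12,$$
where we used $D\ge100$. Otherwise (4.3) holds for the output. □

For large $\alpha$, the oracle can instead pretend that the gradient vanishes.

**Proposition 4.3** (Lower bound for large errors)**.** *If $\eta\le1$ and $\alpha=\eta\sqrt n\ge15$, then $K_1(n,\kappa,\eta,1/4)>\frac n{100}e^{\alpha^2/100}$ for every $\kappa\ge1$.*

*Proof.* Take $A=I$, $x^\star\sim\mathbb S^{n-1}$ and $K=\lfloor\frac n{100}e^{\alpha^2/100}\rfloor$. Call $x_k$ regular if $g_k=x_k-x^\star$ has norm at least $1/2$. In that case $\|g_k\|\le1+\|x_k\|\le5\|g_k\|$. So (3.1) holds with $G_k=0$, $\gamma=1$ and $h_k=\eta(1+\|x_k\|)/5$.

Answer by (3.2) until the first irregular point, and exactly from then on. Lemma 3.1 gives $\log|\mathcal I|\le0.12n$.

In a run with fixed corrections, $x_k$ is independent of $x^\star$. An irregular $x_k$ makes an angle of less than $\pi/6$ with $x^\star$, which by (2.3) has probability at most $e^{-3n/8}$. Now argue as in Step 4 above, using $225\le\alpha^2\le n$. Some point of the true run is irregular with probability at most $1/4+(K+1)e^{-0.255n}\le1/2$. □

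## 5 Methods with fractional memory

The conformal map in Lemma 2.1 also yields an iteration. It solves $Bd=b$ for a symmetric $B$ with spectrum in $[1/\kappa',1]$, and it uses only estimates of the residuals.

Given $\nu\in(0,1)$ and $0<\beta'\le1-\nu$, define
$$\varphi=\arcsin\frac{\beta'}{1-\nu}+\arcsin(\nu\beta'),\qquad p=\frac{\pi}{2(\pi-\varphi)},\qquad\lambda_-=\frac\nu{\kappa'},\qquad\lambda_+=1+\frac1\nu .$$
Put $H=(\lambda_+/\lambda_-)^p$ and $q=(H-1)/(H+1)$. Define real coefficients $c_l$ by the expansion at zero
$$w(\zeta)=\Big(\frac{1-q\zeta}{1+q\zeta}\Big)^{1/p},\qquad z(\zeta)=\frac{\lambda_--\lambda_+w(\zeta)}{1-w(\zeta)},\qquad\frac1{z(\zeta)}=\sum_{l\ge1}c_l\zeta^l .$$

**Algorithm 1** Fractional-memory iteration

> **Input:** $\kappa'$, $\nu$, $\beta'$ and a number of steps $J$. Set $d_0=0$.
>
> **for** $j=0,\dots,J-1$ **do**
>
> - obtain an estimate $\tilde r_j=r_j+e_j$ of $r_j=Bd_j-b$
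> - set $d_{j+1}=\sum_{l=1}^{j+1}c_l\,\tilde r_{j+1-l}$
>
> **Output:** $\bar d=\sum_{j=0}^Jq^{-2j}d_j\big/\sum_{j=0}^Jq^{-2j}$.

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The next lemma includes deterministic errors as a special case.

**Lemma 5.1** (Convergence of Algorithm 1)**.** *If $0\le\beta<\beta'$, $\xi\ge0$ and $\|e_j\|_{L^2}\le\beta\|r_j\|_{L^2}+\xi$ for all $j$, then*
$$\|B\bar d-b\|_{L^2}\le\frac{\xi+He^{-J/H}\|b\|}{\beta'-\beta}.$$

*Proof.* We first show that
$$|z(\zeta)-\lambda|\ge\beta'\lambda\qquad\text{for }|\zeta|<1/q\text{ and }\lambda\in[1/\kappa',1].\tag{5.1}$$
Suppose that (5.1) fails. Since $\lambda-\lambda_-\ge(1-\nu)\lambda$ and $\lambda_+-\lambda\ge\lambda/\nu$, we have
$$|\arg(z-\lambda_-)|\le\arcsin\frac{\beta'}{1-\nu},\qquad|\arg(\lambda_+-z)|\le\arcsin(\nu\beta').$$
As $w=(z-\lambda_-)/(z-\lambda_+)$, this gives $|\arg w|\ge\pi-\varphi$. But $(1-q\zeta)/(1+q\zeta)$ has positive real part, so $|\arg w|<\pi/(2p)=\pi-\varphi$. This proves (5.1).

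Consequently, $\Phi(\zeta)=B(z(\zeta)I-B)^{-1}$ is holomorphic on $|\zeta|<1/q$, with $\Phi(0)=0$ and $\|\Phi\|\le1/\beta'$. Since $w(1)=\lambda_-/\lambda_+$, we have $z(1)=0$ and $\Phi(1)=-I$. So $\Psi(\zeta)=(I+\Phi(\zeta))/(1-\zeta)$ is holomorphic on the same disc. By the maximum principle,
$$\|\Psi\|\le\frac{2/\beta'}{1/q-1}\le\frac H{\beta'}.$$

Continue the iteration with $e_j=0$ for $j\ge J$. The formal generating functions satisfy $d=(r+e)/z$ and $r=Bd-b/(1-\zeta)$. Eliminating $d$ gives
$$r=\Phi e-\Psi b .$$
Let $[r]^2=\sum_{j\le J}q^{-2j}\|r_j\|_{L^2}^2$, and define $[e]$ likewise. Let $Z^2=\sum_{j\le J}q^{-2j}$. Parseval's identity on circles of radius tending to $1/q$, followed by Minkowski's inequality, yields
$$\beta'[r]\le[e]+H\|b\|\le\beta[r]+\xi Z+H\|b\|.$$
By convexity, $\|B\bar d-b\|_{L^2}\le[r]/Z$. It remains to note that $Z\ge q^{-J}\ge e^{J/H}$. □

Under Assumption 1.1, accurate products are expensive. We therefore nest several copies of Algorithm 1 and use the accurate products only in the outer ones. For $\mu\ge0$, a *$\mu$-solver* is a procedure that maps any $b$ to some $d$ with $\|(A+\mu I)d-b\|\le\|b\|/2$.

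**Lemma 5.2** (Lowering the shift)**.** *Let $0\le\mu'\le\mu$, $\kappa'=(\kappa^{-1}+\mu)/(\kappa^{-1}+\mu')$ and $0<\beta\le1/200$. A $\mu'$-solver can be built from at most*
$$C(\kappa')^{1/2+80\beta}\log^2(\kappa'/\beta)$$
*calls to a $\mu$-solver and as many $\beta$-products of $A$.*

*Proof.* The matrix $B=(A+\mu'I)(A+\mu I)^{-1}$ is symmetric, with spectrum in $[1/\kappa',1]$.

*Refinement.* Given $v$, start from $d=0$. Estimate $r=v-(A+\mu I)d$ with a $\beta$-product, apply the $\mu$-solver to the estimate, and add the result to $d$. The error $e$ of the estimate satisfies
$$\|e\|\le\beta\|A(A+\mu I)^{-1}(v-r)\|\le\beta(\|Bv\|+\|r\|).$$
The new residual therefore has norm at most
$$\tfrac12\|r\|+\tfrac32\|e\|\le\tfrac34\|r\|+\tfrac32\beta\|Bv\|.$$
Initially $\|r\|=\|v\|\le\kappa'\|Bv\|$. After $\lceil4\log(\kappa'/\beta)\rceil$ repetitions,
$$\|(A+\mu I)d-v\|\le7\beta\|Bv\|.\tag{5.2}$$
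Since $Bv=v-(\mu-\mu')(A+\mu I)^{-1}v$, the vector $v-(\mu-\mu')d$ is a $7\beta$-product of $B$ with $v$.

*Outer iteration.* Run Algorithm 1 on $B$ with these products, $\nu=1/2$ and $\beta'=63\beta$. The errors obey $\|e_j\|\le7\beta(\|r_j\|+\|b\|)$. From $\arcsin x\le\pi x/2$ we get $\varphi/\pi\le80\beta\le1/2$. Hence $p\le1/2+80\beta$ and $H\le6(\kappa')^{1/2+80\beta}$. With $J=\lceil H\log(H/(7\beta))\rceil$, Lemma 5.1 gives $\|B\bar d-b\|\le\|b\|/4$.

Finally, compute $d$ satisfying (5.2) for $v=\bar d$. Then
$$\|(A+\mu'I)d-b\|\le\|B((A+\mu I)d-\bar d)\|+\|B\bar d-b\|\le(9\beta+\tfrac14)\|b\|\le\tfrac12\|b\|.\qquad□$$

**Proposition 5.3** (Cost of the nested method)**.** *Let $s=\log\kappa\ge2$, $n\ge\max\{8,s\}$, $\eta\le2^{-11}$, $\alpha=\eta\sqrt n\ge s^{-1/4}$ and $0<\epsilon\le1/4$. Then*
$$K_1(n,\kappa,\eta,\epsilon)\le n\sqrt\kappa\,\exp\big(C(\alpha^2+\alpha\sqrt s)\big)\log(1/\epsilon).$$

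*Proof.* Let $P=\lceil\log_2s\rceil$, $s_0=0$, and $s_\ell=2^{\ell-P}s$ for $1\le\ell\le P$. Use the shifts $\mu_\ell=e^{-s_\ell}-\kappa^{-1}$, so that $\mu_P=0$. The spectrum of $A+\mu_0I$ lies in $[1,2]$. Hence $b\mapsto2b/3$ is a $\mu_0$-solver that needs no evaluations.

Pass from $\mu_{\ell-1}$ to $\mu_\ell$ by Lemma 5.2, where $\kappa'=e^{s_\ell-s_{\ell-1}}$. Obtain the products from Lemma 3.2 with
$$t_\ell=\max\{1200\alpha,\ \sqrt{s_{\ell-1}}/2,\ 2\},\qquad\beta_\ell=6\alpha/t_\ell .$$
The hypotheses give $t_\ell\le\sqrt{n/2}$ and $\beta_\ell\le1/200$. They also give $\beta_\ell\le C\alpha/\sqrt{s_\ell}$ and $\log(\kappa'/\beta_\ell)\le Cs$.

Let $W_\ell$ be the worst-case expected number of evaluations in one call of the $\mu_\ell$-solver. Then $W_0=0$ and
$$W_\ell\le F_\ell\,e^{(s_\ell-s_{\ell-1})/2}\big(W_{\ell-1}+Cne^{C\alpha^2+s_{\ell-1}/2}\big),\qquad F_\ell:=Cs^2e^{C\alpha\sqrt{s_\ell}}\ge1 .$$
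Divide by $e^{s_\ell/2}$ and iterate. Since $\sum_\ell\sqrt{s_\ell}\le4\sqrt s$,
$$W_P\le CPn\sqrt\kappa\,e^{C\alpha^2}\prod_{\ell=1}^PF_\ell\le n\sqrt\kappa\,\exp\big(C(\alpha^2+\alpha\sqrt s+\log^2s)\big).$$
The last term is absorbed because $\log^2s\le Cs^{1/4}\le C\alpha\sqrt s$.

Now start at $x=0$. Compute $\hat g$ by Lemma 3.2(i) with $t=t_1$, apply the $0$-solver to it, and subtract the result from $x$. This multiplies $\|\nabla f(x)\|$ by at most $1/2+\beta_1/2\le3/4$.

We have $\|\nabla f(0)\|\le1$ and $\|x-x^\star\|\le\kappa\|\nabla f(x)\|$. Thus $\lceil4\log(\kappa/\epsilon)\rceil\le Cs\log(1/\epsilon)$ repetitions reach accuracy $\epsilon$. Stop the method if it exceeds three times the bound on its expected cost. By Markov's inequality, it succeeds with probability at least $2/3$. □

## 6 Strongly convex and convex optimization

**Theorem 6.1** (Complexity with a backward stable oracle)**.** *There are universal constants $C_1,C_2,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $n\ge\kappa^{2/3}$, $\eta\le2^{-11}$, $\alpha=\eta\sqrt n\ge(\log\kappa)^{-1/4}$ and $0<\epsilon\le1/4$. Then*
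$$n\sqrt\kappa\,e^{C_1(\alpha^2+\alpha\sqrt{\log\kappa})}\ \le\ K_1(n,\kappa,\eta,\epsilon)\ \le\ n\sqrt\kappa\,e^{C_2(\alpha^2+\alpha\sqrt{\log\kappa})}\log(1/\epsilon).$$

*Proof.* The upper bound is Proposition 5.3. For the lower bound we may take $\epsilon=1/4$. Write $s=\log\kappa$.

If $\alpha\ge10\sqrt s$, Proposition 4.3 gives $K_1\ge\frac n{100}\sqrt\kappa\,e^{\alpha^2/200}$. This suffices when $\kappa_0$ is large.

If $\alpha<10\sqrt s$, take
$$\omega=\beta=\min\Big\{\frac14,\ \frac{\alpha}{20\sqrt{\log(12\kappa)}}\Big\},\qquad T=\lfloor\kappa^{\theta(\beta)}/4\rfloor .$$
Then $48T\le12\kappa$ and $\beta\ge c\alpha/\sqrt s\ge cs^{-3/4}$. Since $\theta(1/4)<0.55$ and $n\ge\kappa^{2/3}$, the condition $D\ge100T$ holds for large $\kappa_0$. By (2.2), $\varrho^T/\sqrt2\ge e^{-3/4}/\sqrt2>1/4$. Proposition 4.2(a) and (1.3) now give
$$K_1>T\lfloor D\rfloor\ge c\beta^2n\kappa^{1/2+\beta/(2\pi)}\ge cs^{-3/2}\,n\sqrt\kappa\,e^{c\alpha\sqrt s}.$$
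As $\alpha\sqrt s\ge s^{1/4}$, half of the exponent absorbs the factor $cs^{-3/2}$. Finally, $\alpha^2\le10\alpha\sqrt s$. □

Under Assumption 1.2 the oracle never has to correct itself, and the loss becomes a power of $\kappa$.

**Theorem 6.2** (Exact exponent with a mean-square accurate oracle)**.** *Let $\alpha\in(0,1)$ and $\chi>0$. There are $c,C>0$, depending only on $\alpha$ and $\chi$, such that for all $\kappa\ge25$, $0<\epsilon\le1/4$ and $n\ge C\kappa^{\theta(\alpha)}\log(1/\epsilon)$,*
$$c\,n\,\kappa^{\theta(\alpha)-\chi}\log(1/\epsilon)\ \le\ K_2(n,\kappa,\alpha,\epsilon)\ \le\ C\,n\,\kappa^{\theta(\alpha)+\chi}\log(1/\epsilon).$$
*The upper bound holds in every dimension.*

*Proof.* For the lower bound, choose $\beta\in(0,\alpha)$ with $\theta(\beta)\ge\theta(\alpha)-\chi$. Put $\omega=\alpha-\beta$ and
$$T=\Big\lfloor\tfrac13\kappa^{\theta(\beta)}\log\tfrac1{2\epsilon}\Big\rfloor\ge1.$$
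By (2.2), $\varrho^T/\sqrt2>\epsilon$. Proposition 4.2(b) gives the claim.

For the upper bound, choose $\alpha<\beta<\beta'\le1-\nu$ such that $p\le\theta(\alpha)+\chi/2$. This is possible because $\varphi\to\arcsin\alpha$ as $\beta'\downarrow\alpha$ and $\nu\downarrow0$.

Consider calls at a point with gradient $g$. We have $\mathbb E[n\langle g,u_k\rangle u_k]=g$. For a unit vector $v$, the Cauchy–Schwarz inequality gives, conditionally on the past,
$$\big|\mathbb E[n(y_k-\langle g,u_k\rangle)\langle u_k,v\rangle]\big|\le\alpha\|g\|.$$
Thus the computed estimator $ny_ku_k$ has conditional bias at most $\alpha\|g\|$. Its conditional second moment is at most $4n\|g\|^2$. Martingale differences are orthogonal, so the average of $\lceil4n/(\beta-\alpha)^2\rceil$ such estimators has root-mean-square error at most $\beta\|g\|$.

Run Algorithm 1 on these averages, with $B=A$, $b=Ax^\star$ and $\kappa'=\kappa$. Lemma 5.1 with $\xi=0$ gives
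$$\|\bar d-x^\star\|_{L^2}\le C\kappa He^{-J/H},\qquad H\le C\kappa^p.$$
This is at most $\epsilon/2$ for some $J\le C\kappa^p\log(\kappa/\epsilon)$. Markov's inequality completes the proof. □

The same construction limits how far the convex rate $O(n/K)$ of [JYK21] can be improved.

**Corollary 6.3** (Convex objectives)**.** *Let $0<\beta<\alpha<1$. There is $c>0$, depending only on $\alpha$ and $\beta$, such that the following holds whenever $n\le K\le cn^2$. For every method with budget $K$, there are a convex quadratic with a $1$-Lipschitz gradient and $\|x^\star\|\le1$, and an error rule satisfying Assumption 1.2, for which*
$$\mathbb E[f(x_{K+1})-f(x^\star)]\ge c\,(n/K)^{2-\frac2\pi\arcsin\beta}.$$

*Proof.* Apply Proposition 4.2(b) with $\omega=\alpha-\beta$, $T=\lceil K/\lfloor D\rfloor\rceil$ and $\kappa=(3T)^{1/\theta(\beta)}$, padding the method with unused calls. The condition $D\ge100T$ holds if $c$ is small. By (2.2), with probability at least $1/2$ the gap is at least $e^{-2}/(4\kappa)$. Finally, $1/\theta(\beta)=2-\frac2\pi\arcsin\beta$. □

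## 7 Future work

The constants $C_1$ and $C_2$ in Theorem 6.1 do not match, and we do not know the sharp coefficient of $\alpha\sqrt{\log\kappa}$.

Our upper bounds are proved only for quadratics. They count evaluations and assume exact arithmetic outside the oracle, and the nested method uses test points far from the minimizer. General smooth convex functions may be strictly harder.

Our lower bounds concern worst-case errors and directions drawn after the test point. They do not cover unbiased rounding, componentwise error bounds, or methods that choose their directions or use the real part of the value.

## Bibliography

[Bal97] K. Ball. "An elementary introduction to modern convex geometry". *Flavors of Geometry*. 1997.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. "Learnability and the Vapnik–Chervonenkis dimension". *Journal of the ACM* 36 (1989).

[Bri+01] A. Brieden et al. "Deterministic and randomized polynomial-time approximation of radii". *Mathematika* 48 (2001).

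[CH18] E. Carson and N. J. Higham. "Accelerating the solution of linear systems by iterative refinement in three precisions". *SIAM Journal on Scientific Computing* 40 (2018).

[DEM26] M. Dereziński, E. N. Epperly, and R. A. Meyer. "The matrix-vector complexity of $Ax=b$" (2026). arXiv: 2602.04842.

[Dor+26] Y. Dorn et al. "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems" (2026). arXiv: 2610.00345.

[DTT98] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. "From potential theory to matrix iterations in six steps". *SIAM Review* 40 (1998).

[ENV85] M. Eiermann, W. Niethammer, and R. S. Varga. "A study of semiiterative methods for nonsymmetric systems of linear equations". *Numerische Mathematik* 47 (1985).

[Gan22] O. Gannot. "A frequency-domain analysis of inexact gradient methods". *Mathematical Programming* 194 (2022).

[Glu88] E. D. Gluskin. "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces". *Matematicheskii Sbornik* 136 (1988).

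[Hig02] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. Second edition. SIAM, 2002.

[Jon21] W. Jongeneel. "Imaginary zeroth-order optimization" (2021). arXiv: 2112.07488.

[JYK21] W. Jongeneel, M.-C. Yue, and D. Kuhn. "Small errors in random zeroth order optimization are imaginary" (2021). arXiv: 2103.05478.

[Kor+23] N. Kornilov et al. "Intermediate gradient methods with relative inexactness". Preprint, 2023.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[LRP16] L. Lessard, B. Recht, and A. Packard. "Analysis and design of optimization algorithms via integral quadratic constraints". *SIAM Journal on Optimization* 26 (2016).

[Nem92] A. S. Nemirovsky. "Information-based complexity of linear operator equations". *Journal of Complexity* 8 (1992).

[NS17] Y. Nesterov and V. Spokoiny. "Random gradient-free minimization of convex functions". *Foundations of Computational Mathematics* 17 (2017).

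[Sha26] O. Shamir. "A simple complexity lower bound for solving $Ax=b$" (2026). arXiv: 2609.10874.

[SV15] Y. Singer and J. Vondrák. "Information-theoretic lower bounds for convex optimization with erroneous oracles". *Advances in Neural Information Processing Systems* 28 (2015).

[WS16] B. Woodworth and N. Srebro. "Tight complexity bounds for optimizing composite objectives". *Advances in Neural Information Processing Systems* 29 (2016).

[Wu+26] W. Wu et al. "Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization" (2026). arXiv: 2609.18728.

[Yar25] D. Yarotsky. "Corner gradient descent". Preprint, 2025.

[Zam66] G. Zames. "On the input-output stability of time-varying nonlinear feedback systems, Part I". *IEEE Transactions on Automatic Control* 11 (1966).
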